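# The Range of Quantum Advantage in Locally Differentially Private Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric and asymmetric testing of smoothed point masses on $v\ge3$ symbols under $\epsilon$-local differential privacy. Quantum mechanisms were known to outperform classical ones as $\epsilon\to0$. We show that this advantage reaches far into the low-privacy regime and then disappears. As $v\to\infty$, the transition occurs at $\epsilon=\log(v\log v)+o(1)$ in asymmetric testing, for every fixed smoothing parameter, and at $\epsilon=2\log v+o(1)$ in symmetric testing of point masses. Past the transition, classical randomized response is exactly optimal among quantum mechanisms of all dimensions. We also give the optimal quantum privacy-utility trade-off in asymmetric testing in closed form for all $\epsilon\le0.63$, all $v$, and all smoothing parameters.

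## I. Introduction

Data gathered for statistical inference can expose the people who supply it. Local differential privacy (LDP) [2] limits this exposure by having each person randomize their record, at some cost in accuracy. The best accuracy at a given privacy level is the optimal *privacy-utility trade-off* (PUT). Classically, it can often be found through extremal mechanisms [3], such as randomized response and subset selection [4].

Under quantum LDP (QLDP), a classical record may be encoded in a quantum state. This does not help for binary data [5]. For larger alphabets it improves a utility based on Fisher information [6]. Nam, Park, Lee, and Bae [1] found an operational advantage in testing smoothed point masses. Their theorem requires small $\epsilon$, little or no smoothing, and $3\le v\le9$ (symmetric testing) or $v\in\{4,9\}$ (asymmetric testing). They asked whether the advantage holds for all parameters, and what the optimal quantum PUT is.

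The closest later work is by Yoshida [7]. He determined the leading term of both PUTs as $\epsilon\to0$, which gives an advantage for all $v\ge3$ and sufficiently small $\epsilon$. He also obtained an advantage at moderate privacy, conditional on a conjecture about equi-isoclinic tight fusion frames. Jung, Nam, and Lee [8] realized a high-privacy advantage with entanglement-assisted classical messages.

We work at fixed $\epsilon$ and make three contributions.

1. We prove an advantage on explicit ranges of $\epsilon$ that grow with $v$. The conjecture of [7] is neither used nor settled.
2. We prove that the advantage vanishes for large $\epsilon$, in asymmetric testing and in symmetric testing with little or no smoothing. This answers the first question of [1] in the negative.
3. We show that Yoshida's asymptotically optimal mechanism is exactly optimal in asymmetric testing on an interval of $\epsilon$ that does not shrink with $v$.

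The converse proofs compare the output states with a reference operator, chosen so that the matrix privacy constraints imply sharp scalar moment constraints.

Sections II and III give the tools and the model, and Section IV states the results. Sections V–VII present the mechanisms, the classical converse, and the quantum converses. Section VIII combines them, Section IX contains the deferred proofs, and Section X lists what remains open.

## II. Preliminaries

### A. Notations

Logarithms are natural and Hilbert spaces are finite-dimensional. We write
$$t=e^\epsilon,\qquad a=1/t,\qquad \kappa=t+a-2,\qquad L(r)=r\log r.$$
Uniform averages over indices are written $\operatorname{avg}$, and $\bar T=\operatorname{avg}_xT_x$. Divided differences are written $F[x,y]$ and $F[x,y,z]$.

### B. Quantum local differential privacy

States $T=(T_x)_{x\in[v]}$ form an *$\epsilon$-QLDP mechanism* if $T_x\le tT_y$ for all $x,y$. The mechanism is *$\epsilon$-LDP* if the states also commute. The states share a support, so we take them to be positive definite. *Randomized response* (RR) is $T_x=(I_v+(t-1)|x\rangle\langle x|)/(t+v-1)$.

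### C. Known results

**(F1) Optimal guessing** [9]. For any states $T_x$, there are a POVM $(\Lambda_x)$ and an operator $U$ with $U\ge T_x$ and $(U-T_x)\Lambda_x=0$ for all $x$.

**(F2) Löwner's theorem** [11]. A continuous $\psi:[0,\infty)\to[0,\infty)$ is operator monotone if and only if it continues analytically to the upper half-plane with $\operatorname{Im}\psi\ge0$. In that case $\psi(r)=c_0+c_1r+\int_{(0,\infty)}\frac r{r+\lambda}d\mu(\lambda)$ with $\mu\ge0$. Hence $F=-\psi$ is operator convex and
$$F[x,y,z]=\int\frac{\lambda\,d\mu(\lambda)}{(x+\lambda)(y+\lambda)(z+\lambda)}.\tag{1}$$
The operator convex function $L$ satisfies (1) with Lebesgue measure.

**(F3) Standard and maximal divergences** [10]. For positive definite operators with spectral decompositions $\rho=\sum_i\alpha_i\Pi_i$ and $\sigma=\sum_j\beta_j\Pi'_j$, let
$$F(\rho,\sigma)=\sum_{i,j}\beta_jF(\alpha_i/\beta_j)\operatorname{Tr}\Pi_i\Pi'_j.$$
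If $F$ is operator convex, then $F(\rho,\sigma)\le\operatorname{Tr}\sigma F(\sigma^{-1/2}\rho\sigma^{-1/2})$. The relative entropy is $D(\rho\|\sigma)=L(\rho,\sigma)$.

**(F4) Frenkel's formula** [12], [13]. For positive definite states,
$$D(\rho\|\sigma)=\int_0^\infty\big[\operatorname{Tr}(\rho-y\sigma)_+-(1-y)_+\big]\frac{dy}y.$$

## III. Problem formulation

We use the model of [1]. Fix $v\ge3$ and $\eta\in(0,1]$. The smoothed point mass at $x$ equals $x$ with probability $\eta$ and is uniform otherwise. It produces the output state $\rho_x=\eta T_x+(1-\eta)\bar T$.

Symmetric testing identifies $x$. Asymmetric testing distinguishes the family of smoothed point masses from the uniform distribution. The respective error exponents are
$$S^\eta(T)=-\log\max_{x\ne y}\min_{s\in[0,1]}\operatorname{Tr}\rho_x^s\rho_y^{1-s},\qquad A^\eta(T)=\min_xD(\rho_x\|\bar T).$$
Their suprema over $\epsilon$-QLDP mechanisms of all dimensions are $S_Q^\eta$ and $A_Q^\eta$. Their suprema over $\epsilon$-LDP mechanisms are $S_C^\eta$ and $A_C^\eta$. A *quantum advantage* is a strict inequality between corresponding suprema.

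We also use $B^\eta(T)=1-e^{-S^\eta(T)}$ and the Holevo information
$$\chi_\eta(T)=\operatorname{avg}_xD(\rho_x\|\bar T)\ge A^\eta(T).$$
For every $V>0$, Donald's identity gives
$$\chi_1(T)=\operatorname{avg}_xD(T_x\|V)-D(\bar T\|V)\le\operatorname{avg}_xL(T_x,V)+\log\operatorname{Tr}V.\tag{2}$$

## IV. Summary of main results

Define
$$\phi(t)=\frac{(t-1)^2}{t\log t-t+1},\qquad t_\eta=1+\frac{\eta v(t-1)}{v+(1-\eta)(t-1)}.$$
Note that $t_1=t$. Since $1/\phi(t)=\int_0^1\frac{(1-\lambda)\,d\lambda}{1+\lambda(t-1)}$, the function $\phi$ increases from $2$ to $\infty$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for all $v\ge3$, $\eta\in(0,1]$, and $\epsilon>0$.*

*(a) If $e^{2\epsilon}\le(v-1)(v-2)$, then $S_Q^\eta>S_C^\eta$ and $A_Q^\eta>A_C^\eta$.*

*(b) If $\phi(e^\epsilon)\le v-1$, then $A_Q^1>A_C^1$. If $\phi(e^\epsilon)\ge v+2$, then $A_Q^\eta=A_C^\eta=A^\eta(\mathrm{RR})$.*

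*(c) If $e^\epsilon\le(v-1)(v-2)$, then $S_Q^1>S_C^1$. If $\log t_\eta\ge2\log v+C_0/\log v$, then $S_Q^\eta=S_C^\eta=S^\eta(\mathrm{RR})$.*

For $\eta=1$ and any given $\epsilon$, part (b) leaves at most three alphabet sizes undecided.

**Corollary 2.** *Fix $\eta\in(0,1]$ and $\xi>0$. For all sufficiently large $v$:*

- *$A_Q^\eta>A_C^\eta$ for $0<\epsilon\le\log(v\log v)-\xi$, and $A_Q^\eta=A_C^\eta$ for $\epsilon\ge\log(v\log v)+\xi$.*
- *$S_Q^1>S_C^1$ for $0<\epsilon\le2\log v-\xi$, and $S_Q^1=S_C^1$ for $\epsilon\ge2\log v+\xi$.*

**Theorem 3.** *Suppose $(1-1/v)\kappa<\sqrt2-1$, which holds for every $v$ when $\epsilon\le0.63$. Then, for all $\eta\in(0,1]$,*
$$A_Q^\eta=\frac{L(1+\eta\vartheta)+L(1-\eta\vartheta)}2,\qquad\vartheta=\sqrt{\frac{(v-1)\kappa}{2v+(v-1)\kappa}}.$$

Expanding at $\epsilon=0$ recovers the leading term $\frac{v-1}{4v}\eta^2\epsilon^2$ of [7, Thm. 3.3].

## V. Proposed QLDP mechanisms

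### A. Two-level mechanisms

We use depolarized projections, as in [1], [6], [7], without requiring them to be equi-isoclinic.

Given projections $P_1,\dots,P_v$, first replace $P_x$ by $\bigoplus_\pi P_{\pi(x)}$, where $\pi$ runs over all permutations of $[v]$. The new projections have a common rank $pd$, where $d$ is the new dimension, and every permutation of them is implemented by a unitary. For $u>1$, set
$$T_x=\frac{I+(u-1)P_x}{df},\qquad f=1+(u-1)p.\tag{3}$$

This mechanism is $\epsilon$-QLDP if
$$\|P_x-P_y\|^2\,(u-1)^2/u\le\kappa\qquad\text{for all }x,y.\tag{4}$$
This is clear for $u\le t$. For $u>t$, (4) forces $\|P_x-P_y\|<1$. Jordan's lemma then splits the space into lines on which $P_x=P_y$ and planes on which both have rank one. On such a plane, $T_y^{-1}T_x$ has determinant $1$ and trace $2+\sin^2\theta\,(u-1)^2/u$, where $\theta$ is the angle between the ranges and $\sin\theta\le\|P_x-P_y\|$. Its eigenvalues therefore lie in $[a,t]$.

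By symmetry, $\operatorname{Tr}\rho_x^s\rho_y^{1-s}$ is the same for all pairs and is minimized at $s=1/2$. Hence
$$A^\eta(T)=\operatorname{avg}_x\operatorname{Tr}L(\rho_x)-\operatorname{Tr}L(\bar T),\qquad B^\eta(T)=\tfrac v{v-1}\Big(1-\operatorname{Tr}\big(\operatorname{avg}_x\sqrt{\rho_x}\big)^2\Big).\tag{5}$$

Let $\delta_1=1-\eta+\eta u/f$ and $\delta_2=1-\eta+\eta/f$, so that $p\delta_1+(1-p)\delta_2=1$. Call the projections *tight* if $\bar P=pI$. In that case the utilities (5) equal
$$\begin{aligned}
\mathsf A(p,u)&=pL(\delta_1)+(1-p)L(\delta_2)=\frac{p(1-p)(u-1)^2}{f^2}\int_0^\eta\frac{(\eta-\lambda)\,d\lambda}{\delta_1^{(\lambda)}\delta_2^{(\lambda)}},\\
\mathsf B(p,u)&=\tfrac v{v-1}p(1-p)\big(\sqrt{\delta_1}-\sqrt{\delta_2}\big)^2=\tfrac v{v-1}\frac{p(1-p)(u-1)^2}{f^2}\frac{\eta^2}{(\sqrt{\delta_1}+\sqrt{\delta_2})^2}.
\end{aligned}\tag{6}$$
Here $\delta_i^{(\lambda)}$ is $\delta_i$ with $\lambda$ in place of $\eta$, and the integral is Taylor's formula in $\eta$. Both functions have positive $u$-derivative, because $\partial_u\delta_1>0>\partial_u\delta_2$. RR corresponds to $(p,u)=(1/v,t)$.

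### B. Choice of projections

Noncommuting projections help in two ways. They permit $u>t$, and they permit tight families with non-integer $vp$.

**Proposition 4.** *Let $\epsilon>0$ and $\eta\in(0,1]$.*

*(i) If $p=1/(v-1)$, or $p=k/v$ for an integer $2\le k\le v/2$, then some $\epsilon$-QLDP mechanism has $A^\eta>\mathsf A(p,t)$ and $B^\eta>\mathsf B(p,t)$.*

*(ii) If $p=\frac{2kk'}{v(k+k')}$ for integers $1\le k<k'\le v/2$, then some $\epsilon$-QLDP mechanism has $B^\eta=\mathsf B(p,t)$.*

## VI. Classical PUT

By [1, Prop. 5], $A_C^\eta=\max_{0\le k\le v}\mathsf A(k/v,t)$. In (6), each $f\delta_i^{(\lambda)}$ is nondecreasing in $p$, so replacing $p>1/2$ by $1-p$ cannot decrease $\mathsf A$. Thus
$$A_C^\eta=\max_{1\le k\le v/2}\mathsf A(k/v,t).\tag{7}$$

For symmetric testing with $\eta<1$, the minimizing $s$ need not be $1/2$. The next bound accounts for this.

**Proposition 5.** *For any $v,\eta,\epsilon$, there are integers $1\le k\le k'\le v/2$ such that*
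$$1-e^{-S_C^\eta}\le\mathsf B\Big(\frac{2kk'}{v(k+k')},t\Big),$$
*with strict inequality if $k<k'$.*

## VII. Quantum PUT

Throughout this section, $T$ is an arbitrary $\epsilon$-QLDP mechanism.

### A. A reference operator from optimal guessing

Take $U$ and $(\Lambda_x)$ from (F1), and define
$$w_z=\operatorname{Tr}\Lambda_zT_z,\qquad W=\sum_zw_z=\operatorname{Tr}U,\qquad m_0=\frac{1+(v-1)a}v,$$
$$r_x=\sum_{z\ne x}\operatorname{Tr}\Lambda_z(T_x-aT_z),\qquad\zeta=\operatorname{avg}_xr_x=1-m_0W.$$
Every summand of $r_x$ is nonnegative, so $\zeta\ge0$. The number $\zeta$ is the relative shortfall of the guessing probability of $T$ from that of RR.

For a function $F$, put
$$F_0=\tfrac1vF(1)+(1-\tfrac1v)F(a),\qquad b_F=F[a,1]+aF[a,a,1].$$

**Lemma 6.** *If $F=L$, or $F=-\psi$ with $\psi$ as in (F2), then*
$$\operatorname{avg}_xF(T_x,U)\le(1-\zeta)F_0/m_0+b_F\zeta.$$

*Proof.* Let $X_x=U^{-1/2}T_xU^{-1/2}\le I$ and $\omega_z=U^{1/2}\Lambda_zU^{1/2}$. Then $\sum_z\omega_z=U$, $\operatorname{Tr}\omega_z=w_z$, and $X_z\omega_z=\omega_z$. Privacy gives $aX_x^{-1}\le X_z^{-1}$, so
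$$\operatorname{Tr}\omega_z(aX_x^{-1}-I)\le0.$$

By (1), $yF[a,1,y]$ is nonnegative and nondecreasing in $y$. On $(0,1]$, the factor $(y-a)(y-1)/y$ changes sign from positive to negative at $a$. Newton's interpolation formula therefore gives
$$F(y)\le F(a)+F[a,1](y-a)+aF[a,a,1]\Big(y-a+\frac ay-1\Big),\qquad0<y\le1.$$

For $z\ne x$, it follows that $\operatorname{Tr}\omega_zF(X_x)\le F(a)w_z+b_F\operatorname{Tr}\Lambda_z(T_x-aT_z)$. For $z=x$, the left side equals $F(1)w_x$. Sum over $z$, average over $x$, and apply (F3). ∎

### B. Converse bounds

**Proposition 7.** *If $\phi(t)\ge v+2$, then $\chi_\eta(T)\le\mathsf A(1/v,t)$ for all $\eta$.*

**Proposition 8.** *There is an absolute constant $C_0$ such that $S^1(T)\le S^1(\mathrm{RR})$ whenever $\epsilon\ge2\log v+C_0/\log v$.*

**Proposition 9.** *Under the hypothesis of Theorem 3, $\chi_\eta(T)\le\frac12[L(1+\eta\vartheta)+L(1-\eta\vartheta)]$ for all $\eta$.*

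## VIII. Analytic proof of the main results

### A. Proof of Theorem 1

Proposition 4 strictly beats the classical optimum in every case of (7) and Proposition 5, except possibly when the bound is the RR value. The choice $p=1/(v-1)$ handles that case under the following conditions:
$$\mathsf A\big(\tfrac1{v-1},t\big)\ge\mathsf A\big(\tfrac1v,t\big)\implies A_Q^\eta>A_C^\eta,\qquad\mathsf B\big(\tfrac1{v-1},t\big)\ge\mathsf B\big(\tfrac1v,t\big)\implies S_Q^\eta>S_C^\eta.\tag{8}$$

*(a)* Each $\delta_i^{(\lambda)}$ is nonincreasing in $p$. By (6), it suffices to compare $p(1-p)/f^2$ at the two points. The required inequality $\frac{v-2}{(t+v-2)^2}\ge\frac{v-1}{(t+v-1)^2}$ is equivalent to $t^2\le(v-1)(v-2)$.

*(b)* With $r=\delta_1/\delta_2$, differentiation gives
$$\partial_p\mathsf A(p,t)=(\delta_1-\delta_2)\Big[\Big(\frac1{r-1}+\frac{1-p}f\Big)\log r-1\Big].\tag{9}$$
At $\eta=1$ the bracket is $\frac{t\epsilon}{(t-1)f}-1$, which is nonnegative exactly when $p\le1/\phi(t)$. So (8) applies if $\phi(t)\le v-1$. The second claim follows from Proposition 7.

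*(c)* At $\eta=1$, $\mathsf B(p,t)$ is proportional to $p(1-p)/f$. The condition in (8) becomes $t\le(v-1)(v-2)$.

For the second claim, note that $t_\eta$ is the ratio $\delta_1/\delta_2$ of RR. For $x\ne y$,
$$t_\eta\rho_y-\rho_x=\eta(t_\eta T_y-T_x)+(t_\eta-1)(1-\eta)\bar T.$$
Every $T_z$ with $z\ne x$ has a nonnegative coefficient here. Replacing each by its lower bound $aT_x$ makes the expression zero. Thus $(\rho_x)$ is $\log t_\eta$-QLDP. When $T$ is RR, $(\rho_x)$ is RR with parameter $t_\eta$. Apply Proposition 8 to $(\rho_x)$. ∎

### B. Proof of Corollary 2

The symmetric claims follow from Theorem 1(c). Since $\phi(e^\xi v\log v)\sim e^\xi v$, the asymmetric equality follows from Theorem 1(b).

By Theorem 1(a), it remains to treat $\sqrt{(v-1)(v-2)}\le t\le e^{-\xi}v\log v$. Uniformly over such $t$ and $p\in[\frac1v,\frac1{v-1}]$, for large $v$,
$$f\le(e^{-\xi}+o(1))\log v,\qquad r\ge\eta t/f\ge\eta v/3.$$
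Hence (9) is positive and (8) applies. ∎

### C. Proof of Theorem 3

The upper bound is Proposition 9. It is attained by the half-dimensional isoclinic mechanism of [7], which we recall.

Let $n_x\in\mathbb R^{v-1}$ be the unit vertices of a regular simplex, and let $\Gamma_1,\dots,\Gamma_{v-1}$ be anticommuting Hermitian unitaries. The projections $P_x=\frac12(I+\sum_in_{x,i}\Gamma_i)$ are tight with $p=1/2$, and $\|P_x-P_y\|^2=\frac v{2(v-1)}$ for $x\ne y$. The choice $u=\frac{1+\vartheta}{1-\vartheta}$ satisfies (4), and gives $\delta_1=1+\eta\vartheta$ and $\delta_2=1-\eta\vartheta$ in (6). ∎

## IX. Proofs of Propositions

### A. Proof of Proposition 4

*1) The case $p=1/(v-1)$.* Project onto the vertices of a regular simplex in $\mathbb R^{v-1}$. The projections are tight and no two are orthogonal, so (4) permits some $u>t$.

*2) The case $p=k/v$.* We perturb subset selection. Index a basis by the $k$-subsets $J\subset[v]$, and let $P_x$ project onto those containing $x$. Let $\mathcal E$ be the real vector space of Hermitian tuples $(E_x)$ with
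$$\sum_xE_x=0,\qquad P_xE_xP_x=(I-P_x)E_x(I-P_x)=0.$$
For $x\ne y$, the kernel of $P_x+P_y-I$ is spanned by the subsets containing exactly one of $x,y$. We claim that, for some tuple in $\mathcal E$, the compression of $E_x+E_y$ to this kernel is invertible for every pair.

Fix a pair $x,y$. Since $\binom{v-2}{k-1}\ge2$, the $(k-1)$-subsets $R$ of $[v]\setminus\{x,y\}$ admit a permutation $\pi$ without fixed points. Start from the zero tuple. For each $R$, put $J=R\cup\{x\}$ and $J'=\pi(R)\cup\{y\}$, and choose $z\in R\setminus\pi(R)$. Add $|J\rangle\langle J'|+|J'\rangle\langle J|$ to $E_x$ and subtract it from $E_z$.

The resulting tuple lies in $\mathcal E$, and its compression for this pair is a permutation matrix. So the determinant for each pair is a nonzero polynomial on $\mathcal E$. Their product is nonzero, which proves the claim.

For such a tuple, let
$$P_x(\tau)=e^{\tau[E_x,P_x]}P_xe^{-\tau[E_x,P_x]}=P_x+\tau E_x+O(\tau^2).$$
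By first-order perturbation theory, for small $\tau>0$ all eigenvalues of $P_x(\tau)+P_y(\tau)-I$ have modulus at least $c_1\tau$, with $c_1>0$. Any two projections satisfy $(P-P')^2+(P+P'-I)^2=I$. Hence (4) permits $u=t+c_2\tau^2$ for some $c_2>0$.

We now bound the loss caused by non-tightness. In (3), $\bar T=I/d+N$, where $N=O(\tau^2)$ is traceless. Thus $\rho_x=\rho_x^\circ+(1-\eta)N$, where $\rho_x^\circ$ has eigenvalues $\delta_1/d$ and $\delta_2/d$. For smooth $F$, the operator $\operatorname{avg}_xF'(\rho_x^\circ)$ is affine in $\bar P(\tau)$, so it is scalar up to $O(\tau^2)$. Consequently
$$\operatorname{avg}_x\operatorname{Tr}F(\rho_x)=\operatorname{avg}_x\operatorname{Tr}F(\rho_x^\circ)+O(\tau^4).$$
Likewise $\operatorname{Tr}L(\bar T)=-\log d+O(\tau^4)$. The operator $M=\operatorname{avg}_x\sqrt{\rho_x}$ is also scalar up to $O(\tau^2)$, so $\operatorname{Tr}M^2=(\operatorname{Tr}M)^2/d+O(\tau^4)$.

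By (5), the utilities are $\mathsf A(p,u)+O(\tau^4)$ and $\mathsf B(p,u)+O(\tau^4)$. The gain from $u-t$ has order $\tau^2$ and dominates the loss.

*3) Part (ii).* Put $n=k+k'$ and $\varphi_x=n^{-1/2}(e^{\pi ixj/k'})_{j=0}^{n-1}$ for $x\le2k'$. Then $\sum_x|\varphi_x\rangle\langle\varphi_x|=(2k'/n)I$.

On the fermionic space $\bigwedge^k\mathbb C^n$, let $P_x$ be the occupation-number projection of the mode $\varphi_x$. Set $P_x=0$ for $x>2k'$. Second quantization is linear and sends $I$ to $kI$, so $\sum_xP_x=(2kk'/n)I$. Use (3) with $u=t$. ∎

### B. Proof of Proposition 5

Every $\epsilon$-LDP mechanism is a post-processing of an extremal one [1, Lem. 6], so it suffices to consider these. An extremal mechanism outputs $J\subset[v]$ with probability $t\theta_J$ if $x\in J$, and with probability $\theta_J$ otherwise.

For $p=|J|/v$ and $u=t$, let $\Delta_i=f\delta_i$ and
$$g_s(p)=s\Delta_1+(1-s)\Delta_2-\Delta_1^s\Delta_2^{1-s},\qquad\mathsf C(p)=\frac f{p(1-p)}=\frac1p+\frac t{1-p}.$$
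Then
$$1-\operatorname{Tr}\rho_x^s\rho_y^{1-s}=\sum_{J\ni x,\,J\not\ni y}\theta_Jg_s(|J|/v)+\sum_{J\ni y,\,J\not\ni x}\theta_Jg_{1-s}(|J|/v).\tag{10}$$
Define
$$B^*=\frac{2v}{v-1}\max\frac{g_s(p)+g_{1-s}(p')}{\mathsf C(p)+\mathsf C(p')},$$
with the maximum over $s\in[0,1]$ and $p,p'\in\{1/v,\dots,(v-1)/v\}$.

Rows $x$ and $y$ of the mechanism both sum to one, so the two sums in (10) carry equal $\theta$-mass. Coupling them bounds (10), for every $s$, by
$$B^*\,\frac{v-1}{2v}\sum_{|J\cap\{x,y\}|=1}\theta_J\mathsf C(|J|/v).$$
We average over pairs, as in [6, Lem. 5.3]. Each $J$ separates $2|J|(v-|J|)$ ordered pairs, and $\sum_J\theta_Jf=1$. Hence $1-e^{-S_C^\eta}\le B^*$.

To bound $B^*$, set
$$h(p)=\frac{\Delta_1-\Delta_2}{\Delta_2}=\frac{\eta(t-1)}{1+(1-\eta)(t-1)p}.$$
Then
$$g_s(p)=\eta(t-1)\Big[s-s\int_0^1(1+\tau h(p))^{s-1}d\tau\Big].$$
So $g_s$ is nonincreasing in $p$. Also $\mathsf C(1-p)\le\mathsf C(p)$ for $p\ge1/2$. We may therefore take a maximizer with $p=k/v$, $p'=k'/v$, and $k\le k'\le v/2$.

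For $\alpha,\beta\ge1$, two applications of the AM-GM inequality give
$$s\alpha^{s-1}+(1-s)\beta^{-s}\ge(\alpha\beta)^{-s(1-s)}\ge(\alpha\beta)^{-1/4}\ge\Big(\frac{\alpha+\beta}2\Big)^{-1/2}.$$
Apply this with $\alpha=1+\tau h(p)$ and $\beta=1+\tau h(p')$, and let $p''$ be the harmonic mean of $p$ and $p'$. Since $h$ is concave as a function of $1/p$, we obtain
$$g_s(p)+g_{1-s}(p')\le2g_{1/2}(p'').$$
Moreover $\mathsf C(p)+\mathsf C(p')\ge2\mathsf C(p'')$, strictly if $p\ne p'$. Thus $B^*\le\frac{2v}{v-1}g_{1/2}(p'')/\mathsf C(p'')=\mathsf B(p'',t)$, with the stated strictness. ∎

### C. Proof of Proposition 7

*1) The case $\eta=1$.* Combining (2), Lemma 6, and $\log W\le-\zeta-\log m_0$ gives
$$\chi_1(T)\le\Big(\frac{L_0}{m_0}-\log m_0\Big)+\zeta\Big(b_L-\frac{L_0}{m_0}-1\Big).$$
The first term equals $\mathsf A(1/v,t)$. We have $b_L=\frac\epsilon{t-1}+\frac1\phi$ and $-\frac{L_0}{m_0}=\frac{(v-1)\epsilon}{t+v-1}$. The coefficient of $\zeta$ is therefore
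$$\frac{1+(t-1)/\phi}{1+(t-1)/v}+\frac1\phi-1,$$
which is nonpositive exactly when $\phi\ge v+1+v/(t-1)$.

The inequality $\log t\ge2(t-1)/(t+1)$ gives $\phi\le t+1$. So $\phi\ge v+2$ implies $t-1\ge v$, and the condition holds.

*2) The case $\eta<1$.* We pass to a scalar likelihood ratio, an idea from [13], [14]. The function $y\mapsto\operatorname{avg}_x\operatorname{Tr}(T_x-y\bar T)_+$ is convex. It equals $1-y$ for $y\le a$. It vanishes for $y\ge1/m_0$, because $\bar T\ge m_0T_x$. Hence it equals $\mathbb E(Z-y)_+$ for a random variable $Z\in[a,1/m_0]$ with mean $1$.

It follows that $\operatorname{avg}_x\operatorname{Tr}(\rho_x-y\bar T)_+=\mathbb E(1-\eta+\eta Z-y)_+$. By (F4), for every $\epsilon>0$ and $\eta\in(0,1]$,
$$\chi_\eta(T)=\mathbb EL_\eta(Z),\qquad L_\eta(z)=L(1-\eta+\eta z).\tag{11}$$
For RR, $Z$ takes the values $a/m_0$ and $1/m_0$.

We compare $L_\eta$ with $L$ by Hermite interpolation, as in the theory of Tchebycheff systems [15]. Choose a number $\alpha$ and an affine function $\ell$ so that $g=\alpha L+\ell-L_\eta$ has a double zero at $a/m_0$ and a zero at $1/m_0$. By Rolle's theorem, $g''$ vanishes between these points. Since
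$$zg''(z)=\alpha-\frac{\eta^2z}{1-\eta+\eta z}$$
is strictly decreasing, $\alpha>0$ and $g$ is first convex and then concave. Therefore $g\ge0$ on $(0,1/m_0]$, and
$$\chi_\eta(T)\le\alpha\chi_1(T)+\ell(1)\le\alpha\chi_1(\mathrm{RR})+\ell(1)=\chi_\eta(\mathrm{RR}).\qquad∎$$

### D. Proof of Proposition 8

All implied constants in this proof are absolute. We have $t\ge v^2$. Since $\epsilon\ge2\sqrt{2C_0}$, taking $C_0$ large lets us assume that $\epsilon$ exceeds any given absolute constant.

Let
$$Q_*=e^{-S^1(\mathrm{RR})}=\frac{2\sqrt t+v-2}{t+v-1}\le\frac3{\sqrt t},\qquad\sigma=\frac{\log3}\epsilon.$$
Operator monotonicity of powers gives $\operatorname{Tr}T_x^sT_y^{1-s}\ge t^{-\min(s,1-s)}$. This exceeds $Q_*$ when $|s-\frac12|>\sigma$. It therefore suffices to prove
$$\operatorname{avg}_{x\ne y}\operatorname{Tr}T_x^{s_{xy}}T_y^{1-s_{xy}}\ge Q_*\qquad\text{whenever all }|s_{xy}-\tfrac12|\le\sigma.\tag{12}$$
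Because $s_{xy}$ depends on the pair, we split $r^s$ into a common part and a remainder.

*1) Splitting.* Put $\nu=\epsilon^{-1/2}$, $\gamma=1-10/\epsilon$, and
$$K(r)=\frac{\sqrt r}{\cosh(\nu\log r)},\qquad R_s(r)=r^s-\gamma K(r).$$
The function $K$ is the harmonic mean of $r^{1/2+\nu}$ and $r^{1/2-\nu}$, so it is operator monotone. We claim that $R_s$ is operator monotone too when $|s-\frac12|\le\sigma$.

At $r=e^{u+i\pi}$,
$$\operatorname{Im}r^s\ge e^{u/2-\sigma|u|}\cos\pi\sigma,\qquad|K(r)|\le\frac{e^{u/2}}{\cosh(\nu u)\cos\pi\nu}.$$
Weighted AM-GM gives $\cosh x\ge e^{\lambda x-\lambda^2}$ for $0\le\lambda<1$. Taking $\lambda=\sigma/\nu$ shows that $\operatorname{Im}R_s\ge0$ on the negative axis, because
$$e^{-\sigma^2/\nu^2}\cos\pi\sigma\cos\pi\nu=1-\frac{\log^23+\pi^2/2}\epsilon+O(\epsilon^{-2})\ge\gamma.$$

The function $R_s$ is analytic in the upper half-plane, continuous up to its boundary, real on $[0,\infty)$, and $O(|r|^{3/4})$ at infinity. The Phragmén–Lindelöf principle, applied to $e^{iR_s}$, gives $\operatorname{Im}R_s\ge0$ throughout. Thus $R_s$ is nondecreasing from $R_s(0)=0$, and (F2) proves the claim.

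*2) The common part.* The function $1/\cosh(\nu u)$ is the Fourier transform of a symmetric probability measure $\mu$. Hence
$$K(\rho,\rho')=\int\operatorname{Tr}\rho^{1/2+i\tau}\rho'^{\,1/2-i\tau}d\mu(\tau)=\langle\Phi(\rho),\Phi(\rho')\rangle$$
for a map $\Phi$ into a real Hilbert space. Define
$$\Phi_0=\tfrac1v\Phi(U)+(1-\tfrac1v)\Phi(aU),\qquad\psi(r)=\tfrac1vK(r)+(1-\tfrac1v)\,aK(r/a).$$
Then $\langle\Phi(T_x),\Phi_0\rangle=\psi(T_x,U)$ and $\|\Phi_0\|^2=W\psi_0$. Lemma 6 with $F=-\psi$ yields
$$\tfrac1v+(1-\tfrac1v)\operatorname{avg}_{x\ne y}K(T_x,T_y)=\|\operatorname{avg}_x\Phi(T_x)\|^2\ge2\operatorname{avg}_x\psi(T_x,U)-W\psi_0\ge\frac{\psi_0}{m_0}+\zeta\Big(2b_\psi-\frac{\psi_0}{m_0}\Big).$$

Since $K(t)=tK(a)$, we have $\psi(1)=\frac1v+(1-\frac1v)K(a)$ and $\psi(a)=\frac1vK(a)+(1-\frac1v)a$. Concavity gives $a\psi'(a)\le\psi(a)$. Therefore
$$b_\psi=\frac{\psi[a,1]-a\psi'(a)}{1-a}\ge\psi(1)-2\psi(a)\ge\frac1v-2a,\qquad\frac{\psi_0}{m_0}\le v\psi_0\le\frac1v+2K(a)+va.$$
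Both $a$ and $K(a)=\sqrt a/\cosh\sqrt\epsilon$ are $O(1/(v\epsilon))$. Also $\psi_0/m_0=\frac1v+(1-\frac1v)K_*$, where $K_*=\frac{2K(t)+v-2}{t+v-1}$. We conclude that
$$\operatorname{avg}_{x\ne y}K(T_x,T_y)\ge K_*+\frac\zeta{v-1}\Big(1-\frac{v^2}t-O(1/\epsilon)\Big).\tag{13}$$

*3) The remainder.* Fix $x\ne y$ and write $R=R_{s_{xy}}$. Let $\ell$ be the affine function that agrees with $R$ at $a$ and $t$. Since $0\le R(r)\le r^{s_{xy}}$, both $\ell(1)$ and $\ell'$ are $O(t^{-1/2})$.

By (1), $\frac{R(r)-\ell(r)}{(t-r)(r-a)}$ is a positive mixture of the functions $1/(\theta r+1-\theta)$ with $\theta\in[0,1]$. Jensen's inequality in $\theta$ gives a single $\theta$ such that, on $[a,t]$,
$$R(r)\ge\ell(r)+(R(1)-\ell(1))\,n(r),\qquad n(r)=\frac{(t-r)(r-a)}{\kappa(\theta r+1-\theta)}.\tag{14}$$
Equality holds at $r=1$, so the derivatives agree there:
$$1-\theta=n'(1)=\frac{R'(1)-\ell'}{R(1)-\ell(1)}=\frac{5/\epsilon+s_{xy}-\frac12+O(t^{-1/2})}{10/\epsilon+O(t^{-1/2})}\in\Big[\frac14,\frac34\Big].$$

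The spectrum of $T_y^{-1/2}T_xT_y^{-1/2}$ lies in $[a,t]$. Hence $N=T_y^{1/2}\,n(T_y^{-1/2}T_xT_y^{-1/2})\,T_y^{1/2}$ is positive semidefinite. Partial fractions give
$$N=H+\frac1\kappa\Big(\frac{H-T_x}\theta+\frac{H-T_y}{1-\theta}\Big),\qquad H=\big((1-\theta)T_x^{-1}+\theta T_y^{-1}\big)^{-1}.$$
Privacy implies $H\ge aT_z$ for every $z$. Therefore
$$\operatorname{Tr}N\ge\sum_{z\ne x,y}\operatorname{Tr}\Lambda_zN\ge n_{xy}:=a(W-w_x-w_y)-\frac{4(r_x+r_y)}\kappa.$$

We have $n_{xy}\le av\le1$ and
$$\ell(1)=\frac{t^{s_{xy}}+t^{1-s_{xy}}-2\gamma K(t)}{t+1}\ge\ell_*:=\frac{2(\sqrt t-\gamma K(t))}{t+1}\ge0.$$
By (F3) for $-R$ and by (14),
$$R(T_x,T_y)\ge\ell_*+(1-\gamma-\ell_*)\,n_{xy}.$$
This bound does not involve $s_{xy}$.

Put $n_*=\frac{v-2}{t+v-1}$. Then $\operatorname{avg}_{x\ne y}n_{xy}=n_*-(n_*+8/\kappa)\zeta$, where $n_*+8/\kappa=O(1/v)$. Also $\ell_*+(1-\gamma-\ell_*)n_*=Q_*-\gamma K_*$ and $0\le1-\gamma-\ell_*\le10/\epsilon$. Thus
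$$\operatorname{avg}_{x\ne y}R_{s_{xy}}(T_x,T_y)\ge Q_*-\gamma K_*-O\Big(\frac\zeta{v\epsilon}\Big).\tag{15}$$

*4) Conclusion.* Adding $\gamma$ times (13) to (15) proves (12) whenever $1-v^2/t\ge C_1/\epsilon$, for an absolute constant $C_1$. The hypothesis gives $\epsilon-2\log v\ge2C_0/\epsilon$, so $1-v^2/t\ge\min(C_0/\epsilon,\frac12)$. This suffices for large $C_0$. ∎

### E. Proof of Proposition 9

Put
$$c=\frac1{1-\vartheta^2}=1+\frac{(v-1)\kappa}{2v},\qquad y_\pm=1\pm\vartheta,\qquad q(y)=(y-y_-)(y-y_+)=y^2-2y+\frac1c.$$
The hypothesis is equivalent to $\vartheta<\sqrt2-1$, that is, to $1-2\vartheta-\vartheta^2>0$. Steps 1 and 2 use only $0<T_x\le tT_{x'}$, and not the normalization of the traces.

*1) A family of reference operators.* On $[a,t]$ we have $r+1/r\le t+a$. Applying this to $T_x^{1/2}T_{x'}^{-1}T_x^{1/2}$ gives $T_xT_{x'}^{-1}T_x+T_{x'}\le(t+a)T_x$. For $x'=x$, the left side is $2T_x$. Averaging over $x'$, with $G=\operatorname{avg}_xT_x^{-1}$, we get
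$$T_xGT_x+\bar T\le2cT_x.\tag{16}$$
For $M_x=G^{1/2}T_xG^{1/2}$, this reads $(M_x-c)^2\le c^2-\bar M$. In particular $M_x\le c+\sqrt{c^2-\bar M}$.

Fix $z\in(0,y_+^{-2})$. Then $c'=(c+z)/(2\sqrt z)>c$, and the operator
$$V=\sqrt z\,G^{-1/2}\Big(c'+\sqrt{c'^2-\bar M}\Big)G^{-1/2}$$
satisfies $V>\sqrt z\,T_x$ and $VGV+z\bar T=(c+z)V$. Hence $Y_x=V^{-1/2}T_xV^{-1/2}$ satisfies
$$0<Y_x<z^{-1/2},\qquad\operatorname{avg}_xY_x^{-1}=c+z-z\bar Y.$$

Inequality (16) becomes $\bar Y-zY_x\bar YY_x\le2cY_x-(c+z)Y_x^2$. Applying the positive map $M\mapsto\sum_{j\ge0}z^jY_x^jMY_x^j$ gives
$$\bar Y\le I-c\,q(Y_x)(I-zY_x^2)^{-1}.$$

Given any state $\omega$, define a random variable $Y$ by $\mathbb EF(Y)=\operatorname{avg}_x\operatorname{Tr}\omega F(Y_x)$, and let $m=\mathbb EY$. The last two displays imply
$$\mathbb E\frac{q(Y)}Y=\frac{c-z}c(m-1),\qquad\mathbb E\frac{q(Y)}{1-zY^2}\le-\frac{m-1}c.\tag{17}$$

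*2) Choosing $z$.* Let $F_*=\frac12(F(y_+)+F(y_-))$. Consider either $F=L$ with $b=1+F_*$, or $F(y)=y^2$ with $b=2F_*$. We claim that, in each case, some $z$ yields
$$\mathbb EF(Y)\le F_*+b(m-1).\tag{18}$$

Let $\alpha(y)=yF[y_-,y_+,y]$ and $\beta=b-F[y_-,y_+]$. Newton's formula gives
$$F(y)-F_*-b(y-1)=\frac{q(y)}y\alpha(y)-\beta(y-1).$$
The function $\alpha$ is increasing and concave; for $F=L$ this follows from (1). The function $h(y)=y/(1-zy^2)$ is increasing and convex on $(0,z^{-1/2})$.

Choose $\gamma_0$ and $\gamma_1>0$ with $\alpha=\gamma_0+\gamma_1h$ at $y_\pm$. By concavity, $q\cdot(\alpha-\gamma_0-\gamma_1h)\le0$. Then (17) gives
$$\mathbb EF(Y)-F_*-b(m-1)\le(m-1)\,\Xi(z),\qquad\Xi(z)=\frac{\gamma_0(c-z)-\gamma_1}c-\beta.$$
It suffices to show that the continuous function $\Xi$ changes sign. As $z\uparrow y_+^{-2}$, we have $\gamma_1\to0$ and $\gamma_0\to\alpha(y_-)$, so $\Xi$ tends to $\Xi_+=\frac{2\vartheta}{1+\vartheta}\alpha(y_-)-\beta$.

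For $F(y)=y^2$, we have $\alpha(y)=y$ and $\beta=2\vartheta^2$. Thus
$$\Xi(0)=-1-\vartheta^2<0,\qquad\Xi_+=\frac{2\vartheta(1-2\vartheta-\vartheta^2)}{1+\vartheta}>0.$$

For $F=L$, direct calculation gives $\alpha(y_\pm)=\frac12\pm\frac\beta{2\vartheta}$ and
$$\beta=1-(1-\vartheta^2)\frac{\operatorname{artanh}\vartheta}\vartheta=\sum_{j\ge1}\frac{2\vartheta^{2j}}{4j^2-1}\in\Big[\tfrac23\vartheta^2,\vartheta^2\Big].$$
Thus
$$\Xi(0)=\frac12-\frac{\beta(2+\vartheta^2)}{2\vartheta^2}<0,\qquad\Xi_+=\frac{\vartheta-\beta(2+\vartheta)}{1+\vartheta}>0.$$
This proves (18).

*3) The case $\eta=1$.* Take $F=L$ and $\omega=V/\operatorname{Tr}V$, so that $m=1/\operatorname{Tr}V$. By (2), (F3), and (18),
$$\chi_1(T)\le\frac{\mathbb EL(Y)}m-\log m\le L_*+1-\frac1m-\log m\le L_*.\tag{19}$$

*4) The limit $\eta\to0$.* Take $F(y)=y^2$, its corresponding $V$, and $\omega=V^2/\operatorname{Tr}V^2$. We have $\operatorname{Tr}T_x^2=\operatorname{Tr}VY_xVY_x\le\operatorname{Tr}V^2Y_x^2$. So (18) gives
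$$\operatorname{avg}_x\operatorname{Tr}T_x^2\le(1+\vartheta^2)\big(2\operatorname{Tr}\bar TV-\operatorname{Tr}V^2\big)\le(1+\vartheta^2)\operatorname{Tr}\bar T^2.$$

Apply this inequality to the tuple $(\bar T+r)^{-1/2}T_x(\bar T+r)^{-1/2}$ and integrate over $r>0$. In terms of the Bogoliubov–Kubo–Mori form
$$\mathcal J(M)=\int_0^\infty\operatorname{Tr}M(\bar T+r)^{-1}M(\bar T+r)^{-1}dr,$$
for which $\mathcal J(\bar T)=1$, we obtain $\operatorname{avg}_x\mathcal J(T_x-\bar T)\le\vartheta^2$.

The form $\mathcal J$ is the Hessian of the relative entropy at $\bar T$. Hence the variable $Z$ of (11) satisfies
$$\mathbb E(Z-1)^2=\lim_{\eta\to0}\frac{2\chi_\eta(T)}{\eta^2}\le\vartheta^2.\tag{20}$$

*5) The case $0<\eta<1$.* Choose numbers $\alpha_1,\alpha_2$ and an affine function $\ell$ so that
$$g(y)=\alpha_1L(y)+\alpha_2y^2+\ell(y)-L_\eta(y)$$
has double zeros at $y_\pm$. This linear system is solvable by Rolle's theorem, because a nonzero function $\alpha_1/y+2\alpha_2$ has at most one zero.

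Again by Rolle's theorem, $g''$ has two zeros in $(y_-,y_+)$. So $\alpha_1+2\alpha_2y$ is a secant line of the nonnegative, increasing, strictly concave function $\eta^2y/(1-\eta+\eta y)$. It follows that $\alpha_1,\alpha_2\ge0$ and that $g''$ has sign pattern $+,-,+$.

Each convex piece of $g$ contains a double zero, so $g\ge0$ there. The concave piece then has nonnegative endpoint values, so $g\ge0$ everywhere. By (11), (19), and (20),
$$\chi_\eta(T)\le\alpha_1L_*+\alpha_2(1+\vartheta^2)+\ell(1)=\frac{L_\eta(y_+)+L_\eta(y_-)}2.\qquad∎$$

## X. Conclusion & Discussions

For large alphabets, the quantum advantage of [1] lasts until $e^\epsilon\sim v\log v$ in asymmetric testing and until $e^\epsilon\sim v^2$ in symmetric testing of point masses. Beyond these thresholds, no quantum mechanism improves on randomized response. In asymmetric testing, the quantum PUT is now known exactly on intervals at both ends of the privacy range.

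Three questions remain open. We have not located the transition inside the windows left by Theorem 1. Our symmetric converse applies only when $1-\eta=O(1/v)$, so the symmetric threshold under heavier smoothing is undetermined. Finally, the exact quantum PUT is unknown between the two solved asymmetric regimes, and throughout the region of advantage in symmetric testing.
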